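# Uncovering a Connected Anomaly at Its Own Threshold: Tree Skeletons and a Conditional Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—Graph scan statistics search an $n$-vertex graph for a connected set $S$ with unusually small p-values. We ask how strong the signal must be for a given $S$, with $|S|\ge\log n$, to be recovered up to $o(|S|)$ errors. The answer depends on the inner vertices of a spanning tree of $S$. Let $b$ be the size of their joint neighborhood and $d$ the total size of their individual neighborhoods, each divided by $|S|$ and minimized over trees. For a mean shift $\mu$ in independent Gaussian noise, an exhaustive scan succeeds on every graph when $\mu-\sqrt{2\log b}\to\infty$. If $b$ is bounded away from 1, this condition is necessary in a local minimax sense. A polynomial-time scan succeeds when $\mu-\sqrt{2\log d}\to\infty$, which is the same condition on graphs of bounded degeneracy. Both scans use only the graph and the p-values, and the results extend to log-concave location families. On general graphs the two thresholds separate, assuming a planted small-union hypothesis that we prove for low-degree tests: there is a class of anomalies for which any $\mu\to\infty$ suffices statistically, while polynomial time requires $\mu\ge(1-o(1))\sqrt{2\log d}$ with $d$ a power of $n$.

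**Index Terms**—Nonparametric graph scan statistic, connected subgraph, tree prior, local minimax recovery, statistical–computational gap.

## 1 Introduction

Many events in a network affect a connected group of vertices. Consider users of a social network who begin to post about a local pollution event. The evidence at each user is weak, and testing users separately gives too many false alarms. Connectivity should help, because only the acquaintances of affected users need to be examined. How much it helps depends on the group. Ordinary users have few acquaintances, whereas a group held together by a celebrity may have millions.

Nonparametric graph scan (NPGS) statistics [2] convert the data at each vertex into a p-value and maximize a score over connected sets. Wu et al. [1] relate this maximization to budgeted Steiner tree problems, study its NP-hardness, and solve it after replacing the graph by a spanning tree. They assess the output experimentally, by its precision and recall against the true anomaly. This leaves two questions. When can a particular anomaly be recovered? And does computational hardness ever prevent a recovery that is statistically possible?

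The worst case over all connected sets of one size says little about the first question, since a single hub anywhere in the graph can determine it. We instead measure each anomaly through its own spanning trees. Write $N[I]$ for a vertex set $I$ together with its neighbors. A *skeleton* of a connected set $S$ is a connected set $I\subseteq S$ with $S\subseteq N[I]$. Thus $S$ has a spanning tree whose inner vertices all lie in $I$. Define

$$b(S)=\min_I\frac{|N[I]|}{|S|},\qquad d(S)=\min_I\frac{\sum_{v\in I}|N[v]|}{|S|},\tag{1}$$

where the minima range over skeletons. We show that $b$ governs recovery with unlimited computation, and that $d$ governs what polynomial time can guarantee.

**Related Work.** Earlier results fall into two groups.

1) **Scan algorithms.** Cadena et al. [3] use color coding to optimize scan statistics over small connected sets. Hegde et al. [4] recover graph-sparse vectors through prize-collecting Steiner trees, with guarantees in terms of a maximum-degree parameter of the whole graph. Wang et al. [5] recalibrate NPGS scores for the selection among all connected sets of a given size.

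2) **Statistical limits.** Testing for the presence of a connected anomaly is studied in [6], [7]. For recovery, Krishnamurthy [8] gives nearly matching worst-case bounds for exact identification within an arbitrary finite family, without an efficient algorithm in general. Chitra et al. [9] analyze the bias of the maximum likelihood estimator. Butucea et al. [10] find the sharp threshold, about $\sqrt{2\log(n/|S|)}$, when there is no graph. Sharp recovery thresholds [11] and computational gaps [12] have recently been obtained for signals on the edges of a complete graph. We know of no earlier sharp threshold for an individual connected vertex set in an arbitrary graph.

Our contributions, for anomalies with at least $\log n$ vertices, are as follows.

- **A sharp threshold for each anomaly.** An exhaustive scan, given neither the size of $S$ nor the alternative distribution, recovers $S$ whenever one anomalous p-value can be separated from $b(S)$ normal ones. If $b(S)$ is bounded away from 1, an estimator that is told the skeleton needs the same condition, in a local minimax sense. These statements hold for the regular alternatives of Section 2 (Theorems 1 and 3, Corollary 1).
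- **A polynomial-time algorithm.** A deterministic scan over tree shaped pieces succeeds with $d(S)$ in place of $b(S)$ on every graph (Theorem 2). It attains the sharp threshold on graphs of bounded degeneracy, however large their hubs are.
- **Conditional hardness.** Under Hypothesis 1, the threshold $\sqrt{2\log d}$ is optimal for polynomial time, including its constant, on a class of anomalies with $b\le2$ (Theorem 4). The hypothesis is unproved. Lemma 5 establishes it for low-degree tests.

Section 2 describes the model. Section 3 develops the two scans, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Nonparametric Model

Let $\mathbb G=(\mathbb V,\mathbb E)$ have $n\ge8$ vertices. Let $S$ be an unknown connected set of size $s$. Each vertex has a p-value $p_v\in(0,1]$. The p-values outside $S$ are independent and satisfy $\Pr(p_v\le\alpha)\le\alpha$. Those inside $S$ may have any joint distribution.

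The loss of an estimate $\hat S$, which need not be connected, is $|\hat S\triangle S|$. A loss of $o(s)$ means that precision and recall both tend to one. Logarithms are natural, $\log_+=\max(\log,0)$, and operations on real numbers have unit cost.

We have $1\le b(S)\le d(S)\le n$. Suppose that every subgraph of $\mathbb G$ has at most $\Gamma$ edges per vertex, as holds when the degeneracy is at most $\Gamma$. Counting the edges inside $N[I]$ gives

$$d(S)\le(2\Gamma+1)\,b(S).\tag{2}$$

Planar graphs, and preferential attachment graphs with a fixed number of edges per new vertex, have bounded $\Gamma$.

Our upper bounds depend on the anomalous p-values only through

$$\eta(\alpha)=\frac1s\sum_{v\in S}E\log_+\frac{p_v}{\alpha},\qquad \epsilon(x)=\min_{\lambda\in\{8,\dots,n\}}\frac{1+\eta\big(e^{-\lambda}/(16x)\big)}{\lambda}.\tag{3}$$

For matching lower bounds we need a more specific model. We call the alternative **regular** if it has the following two properties.

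- (P1) All p-values are independent. The normal ones are uniform, and the anomalous ones share a nonincreasing density.
- (P2) With $\beta(\alpha)=\Pr(p_v>\alpha)$ for $v\in S$, the function $H(y)=\beta(e^{-y})$ is log-concave on $[0,\infty)$.

Every upward shift of a positive log-concave density on $\mathbb R$ is regular. Property (P1) is the monotone likelihood ratio property. For (P2), let $P$ be the distribution function of the noise and $\mu$ the shift. Then $H(y)=P(z(y)-\mu)$, where $z$ is the inverse of the convex increasing function $-\log(1-P)$. So $z$ is concave, while $\log P$ is concave and increasing.

For a regular alternative put

$$\psi(x)=\min_{0\le\alpha\le1}\{x\alpha+\beta(\alpha)\}.\tag{4}$$

This is the expected number of errors of the best threshold rule when one anomalous p-value is mixed with $x$ normal ones. It is nondecreasing, and $\psi(cx)\le c\,\psi(x)$ for $c\ge1$.

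**Lemma 1.** *Suppose that the alternative is regular, $1\le x\le n$, and $\Lambda=\log(1/\psi(x))\ge12$. Then $\epsilon(x)\le2/\Lambda+1/n$.*

*Proof.* Write $\psi=\psi(x)$, and let $e^{-y^*}$ attain (4). Then $y^*\ge\log x+\Lambda$ and $H(y^*)\le\psi$. Since $H$ increases continuously to 1, there are $y_1>y_0\ge y^*$ with $H(y_0)=\psi$ and $H(y_1)=\sqrt\psi$. Put $\ell=y_1-y_0$. By (P2), $H(y)\le\psi e^{\Lambda(y-y_0)/(2\ell)}$ for $y\le y_0$. Hence

$$\int_0^{y_1}H\le\frac{2\psi\ell}{\Lambda}+\sqrt\psi\,\ell\le2\sqrt\psi\,\ell.$$

Let $\lambda_1=\lfloor y_1-\log(16x)\rfloor$. Then $\lambda_1\ge\Lambda-4+\ell\ge\max\{8,2\Lambda/3,\ell\}$. Take $\lambda=\min\{\lambda_1,n\}$ and $y=\lambda+\log(16x)\le y_1$, and note that $\eta(e^{-y})=\int_0^yH$.

If $\lambda=\lambda_1$, this integral is at most $2\sqrt\psi\,\lambda$ by the display. If $\lambda=n$, it is at most $y\sqrt\psi\le2\sqrt\psi\,\lambda$. Therefore $\epsilon(x)\le3/(2\Lambda)+1/n+2e^{-\Lambda/2}\le2/\Lambda+1/n$. □

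In the **Gaussian model** we observe independent variables $X_v$, distributed as $\mathcal N(\mu,1)$ on $S$ and as $\mathcal N(0,1)$ elsewhere, with $\mu>0$. The p-values are $p_v=\bar\Phi(X_v)$, where $\bar\Phi$ is the standard normal tail.

**Lemma 2.** *In the Gaussian model, along any sequence with $x\ge1$, we have $\psi(x)\to0$ if and only if $\mu-\sqrt{2\log x}\to\infty$.*

*Proof.* Put $z_0=\sqrt{2\log x}$ and $u=\mu-z_0$. We have $\psi(x)=\inf_z\{x\bar\Phi(z)+\bar\Phi(\mu-z)\}$. For $u\ge0$, the choice $z=z_0+u/2$ gives $\psi(x)\le2e^{-u^2/8}$.

Conversely, $x\bar\Phi(z_0-1)\ge1/3$. This is clear if $z_0<1/2$. Otherwise, the normal density is at least $1/(x\sqrt{2\pi})$ on $[z_0-1,z_0]$. Considering $z\le z_0-1$ and $z>z_0-1$ separately gives $\psi(x)\ge\min\{1/3,\bar\Phi(u+1)\}$. □

## 3 Methodology

We first define a score for which every high-scoring set is close to $S$. We then show how to find a high-scoring set efficiently.

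### 3.1 Problem Reformulation

A *forest pattern* is a triple $\mathcal T=(R,J,T)$ of vertex sets with $R,J\subseteq T$, such that every $v\in T$ is the end of a path that starts in $R$ and has all its other vertices in $J$. We think of $R$ as the roots and $J$ as the inner vertices.

The score has two parameters, $a\in\{2^{-2},\dots,2^{-n}\}$ and $\lambda\in\{8,\dots,n\}$. They determine the significance level $\alpha=ae^{-\lambda}/2$ and the vertex weights $w_v=2+2\log_+(p_v/\alpha)$. Define

$$C(\mathcal T)=3|R|\log n+4a|N[J]|+\sum_{v\in T}w_v,\qquad F_{a,\lambda}(\mathcal T)=|T|-\frac{2}{\lambda}C(\mathcal T).\tag{5}$$

The empty pattern has score zero. The **exhaustive scan** maximizes (5) over $a$, $\lambda$ and $\mathcal T$, and returns $T$.

The cost $C$ is a complexity penalty in the spirit of Barron and Cover [13]. Its analysis adapts the classical percolation bound on the number of lattice animals [14].

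**Lemma 3.** *There is a random variable $Z\ge0$ with $EZ\le1$ such that, for all $a$, $\lambda$ and $\mathcal T$ simultaneously,*

$$|T\triangle S|\le2\big(s-F_{a,\lambda}(\mathcal T)\big)+Z.\tag{6}$$

*Proof.* The empty pattern satisfies (6), so assume $R\ne\emptyset$. Fix $a$ and $\lambda$.

Label the vertices independently as *inner*, *leaf* or *closed*. Use the probabilities $(\frac13,\frac13,\frac13)$ on $S$ and $(a,a,1-2a)$ elsewhere. To a pattern, associate the event that $J$ is inner, $T\setminus J$ is leaf, and $N[J]\setminus T$ is closed. This event has probability at least $3^{-s}a^{|T\setminus S|}e^{-4a|N[J]|}$.

On this event, $T$ is exactly the set of non-closed vertices reachable from $R$ through inner vertices, and $J$ is the set of inner vertices of $T$. So for fixed $R$ the events are disjoint. Since $\sum_{R\ne\emptyset}n^{-3|R|}\le2n^{-2}$, we obtain

$$\sum_{\mathcal T}n^{-3|R|}\,e^{-4a|N[J]|}\,a^{|T\setminus S|}\le2n^{-2}3^s.\tag{7}$$

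Put $h_v=\lambda-2\log_+(p_v/\alpha)$. For $v\notin S$,

$$Ee^{h_v}\le e^\lambda\int_0^1\min\{1,\alpha^2/p^2\}\,dp\le2\alpha e^\lambda=a.$$

Let $W_{a,\lambda}$ be the sum in (7) with $a^{|T\setminus S|}$ replaced by $\prod_{v\in T\setminus S}e^{h_v}$. By independence, $EW_{a,\lambda}\le2n^{-2}3^s$. There are at most $n^2$ parameter pairs, so $Z=e^{-2s}\sum_{a,\lambda}W_{a,\lambda}$ satisfies $EZ\le2(3/e^2)^s\le1$.

The logarithm of each term of $W_{a,\lambda}$ is at most $\log W_{a,\lambda}\le2s+Z$. Rearranging, and using $w_v\ge2$, gives

$$\lambda|T\setminus S|\le C(\mathcal T)+2(s-|T|)+Z.$$

Now $|T\triangle S|=s-|T|+2|T\setminus S|$, so

$$|T\triangle S|\le s-F_{a,\lambda}(\mathcal T)+\frac4\lambda(s-|T|)+\frac{2Z}\lambda.$$

Since $\lambda\ge8$ and $s-|T|\le|T\triangle S|$, inequality (6) follows. □

**Theorem 1 (Exhaustive Scan).** *For every graph and every connected $S$ with $s\ge\log n$, the exhaustive scan satisfies*

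$$E|\hat S\triangle S|\le24\,s\,\epsilon(b(S))+1.$$

*Proof.* Let the skeleton $I$ attain $b=b(S)$, and take $\mathcal T=(\{o\},I,S)$ for some $o\in I$. Choose the grid value $a\in(\frac1{8b},\frac1{4b}]$, and let $\lambda$ attain $\epsilon(b)$. Then $\alpha\ge e^{-\lambda}/(16b)$, so

$$EC(\mathcal T)\le3\log n+s+2s+2s\,\eta(\alpha)\le6s\lambda\,\epsilon(b).$$

Thus $E[s-F_{a,\lambda}(\mathcal T)]\le12s\,\epsilon(b)$. The maximizer has at least this score, and Lemma 3 applies to it. □

### 3.2 Approximation by Tree Shaped Pieces

By Lemma 3, it suffices to find a pattern with score close to $s$. We build one from pieces. A piece consists of a center and any number of small trees attached to it, so that many trees can share the cost of an expensive hub. The pieces are a variant of the spiders of Klein and Ravi [15].

Let $L=\lceil\log n\rceil$ and $\pi_v=4a|N[v]|$. A *leg at $u$* is a rooted tree $Q$ in $\mathbb G$ with at most $L$ vertices whose root is adjacent to $u$. Its inner vertices are those with a child. The costs of a leg and of a center are

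$$c(Q)=\sum_{v\in Q}w_v+\sum_{v\text{ inner in }Q}\pi_v,\qquad f(u)=3\log n+w_u+\pi_u.$$

**Algorithm 1: Skeleton Scan**

```
Input: graph G and p-values
1  for each (a, λ) and each τ in {1,…,n} do
2      R, J, T ← ∅
3      for each vertex u do
4          Y ← {u} \ T;  J' ← {u}
5          while some leg Q at u has c(Q) ≤ τ·|Q \ (T ∪ Y)| do
6              Y ← Y ∪ (Q \ T);  J' ← J' ∪ inner(Q)
7          if f(u) ≤ τ·|Y| then
8              R ← R ∪ {u};  J ← J ∪ J';  T ← T ∪ Y
9      record (R, J, T) with its score (5)
10 return the set T of the best record, or ∅ if no score is positive
```

Every record is a forest pattern. Since $c(Q)>0$, each execution of Step 6 enlarges $Y$, so the while loop has at most $n$ iterations.

### 3.3 Dynamic Algorithm for the Leg Subproblem

**Lemma 4.** *Step 5 can be carried out deterministically in time $n^{O(1)}$.*

*Proof.* We use color coding [16]. In time $2^{O(L)}n^{O(1)}$ one can list colorings $\chi:\mathbb V\to\{1,\dots,L\}$ such that every set of at most $L$ vertices receives distinct colors under one of them.

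Fix $\chi$. Put $w'_v=w_v-\tau$ for $v\notin T\cup Y$, and $w'_v=w_v$ otherwise. Consider the trees rooted at $v$ whose vertices have distinct colors forming the set $B$. Let $D(v,B)$ be the minimum, over these trees, of the total $w'$-weight plus the $\pi$-values of the inner vertices other than $v$. It is $\infty$ if there is no such tree.

We have $D(v,\{\chi(v)\})=w'_v$. For $|B|>1$, detaching one child of $v$ gives

$$D(v,B)=\min_{v'\sim v,\ B=B_1\sqcup B_2}\big\{D(v,B_1)+D(v',B_2)+\pi_{v'}\mathbf 1\{|B_2|>1\}\big\}.$$

The table takes time $3^Ln^{O(1)}$. The least value of $c(Q)-\tau|Q\setminus(T\cup Y)|$ is the minimum of $D(v,B)+\pi_v\mathbf 1\{|B|>1\}$ over all $\chi$, all $B$ and all $v\sim u$. □

**Theorem 2 (Polynomial-Time Scan).** *Algorithm 1 runs in time $n^{O(1)}$, with an absolute exponent. For every graph and every connected $S$ with $s\ge\log n$,*

$$E|\hat S\triangle S|\le34\,s\sqrt{\epsilon(d(S))}+1.$$

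*Proof.* The running time follows from Lemma 4. Write $d=d(S)$ and $\epsilon=\epsilon(d)$. The returned score is nonnegative, so Lemma 3 settles the case $\sqrt\epsilon>1/8$.

Otherwise, consider the run with $a\in(\frac1{8d},\frac1{4d}]$, with $\lambda$ attaining $\epsilon$, and with $\tau=\lceil\lambda\sqrt\epsilon\rceil$. Since $\lambda\sqrt\epsilon\ge\lambda\epsilon\ge1$, we have $\tau\le2\lambda\sqrt\epsilon\le\lambda/4$. Let $\mathcal T=(R,J,T)$ be the record of this run.

*The cost of the record.* For an accepted center $u$, the legs cost at most $\tau|Y|$ in total, and $f(u)\le\tau|Y|$. The accepted sets $Y$ partition $T$. Since $|N[J]|\le\sum_{v\in J}|N[v]|$, it follows that

$$C(\mathcal T)\le2\tau|T|.\tag{8}$$

*A decomposition of $S$.* Let the skeleton $I$ attain $d$. Take a spanning tree of $S$ whose root and inner vertices lie in $I$. Repeatedly choose a deepest vertex whose remaining subtree has more than $L$ vertices, and remove that subtree as a piece centered at the vertex. Whatever is left forms a last piece, centered at the root.

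This partitions $S$ into at most $s/L+1$ pieces, each made of a center and legs at that center. All centers, and all inner vertices of legs, lie in $I$. Let $C^*$ be the total cost of these centers and legs. Then

$$EC^*\le3(s/L+1)\log n+4ads+2s+2s\,\eta(\alpha)\le9s\lambda\epsilon.\tag{9}$$

*Coverage.* Consider one of these pieces, with center $u$. When the while loop for $u$ ends, we have $u\in T\cup Y$, and each leg $Q$ of the piece has fewer than $c(Q)/\tau$ vertices outside $T\cup Y$. Then either $Y$ is added to $T$, or $|Y|<f(u)/\tau$. The set $T$ only grows afterwards. Summing over the pieces gives

$$|S\setminus T|\le C^*/\tau.\tag{10}$$

By (8) and (10),

$$F_{a,\lambda}(\mathcal T)\ge|T|\Big(1-\frac{4\tau}\lambda\Big)\ge s-\frac{C^*}\tau-\frac{4\tau s}\lambda.$$

With (9), this gives $E[s-F_{a,\lambda}(\mathcal T)]\le9s\sqrt\epsilon+8s\sqrt\epsilon$. The returned pattern has at least this score, and Lemma 3 completes the proof. □

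## 4 Performance Limits

### 4.1 The Statistical Threshold

No lower bound can hold at a single set, because an estimator may simply output that set. We therefore use a local family. Given $S$, fix a skeleton $I$ attaining $b(S)$, and let

$$\mathcal L(S)=\{S':\ S\subseteq S'\subseteq N[I],\ |S'|\le2s\}.$$

Every member is connected, has $I$ as a skeleton, and satisfies $b(S')\le b(S)$.

**Theorem 3 (Local Lower Bound).** *Let the alternative be regular, and put $b=b(S)$. Every estimator, even one that knows $S$, $I$ and the alternative, satisfies*

$$\max_{S'\in\mathcal L(S)}E_{S'}|\hat S\triangle S'|\ge\frac{\min\{1,b-1\}}6\,s\,\psi(b).$$

*Proof.* We reduce to coordinatewise tests, as is done for unstructured selection in [10]. Assume $b>1$. The set $N[I]\setminus S$ has $(b-1)s$ vertices. It contains $g=\min\{1,b-1\}\,s$ disjoint groups of size $q=\max\{1,\lfloor b-1\rfloor\}\ge b/3$.

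Form $S'$ from $S$ as follows. Independently in each group, add nothing with probability $1/2$, and otherwise add one uniformly chosen vertex.

Fix a vertex $v$ in a group. The event that nothing is added from this group has probability $1/2$, and the event that $v$ is added has probability $1/(2q)$. The conditional laws of the data given these events differ only in $p_v$. By (P1) and the Neyman–Pearson lemma, $v$ is misclassified with probability at least

$$\min_\alpha\Big\{\frac\alpha2+\frac{\beta(\alpha)}{2q}\Big\}=\frac{\psi(q)}{2q}.$$

Summing over the $gq$ vertices gives an average loss of at least $g\psi(q)/2\ge g\psi(b)/6$. □

Say that an estimator *recovers $S$ locally* if its maximum expected loss over $\mathcal L(S)$ is $o(s)$.

**Corollary 1 (Sharp Threshold).** *Consider any sequence of graphs, connected sets and regular alternatives with $n\to\infty$, $s\ge\log n$ and $\liminf b(S)>1$. The following are equivalent:*

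1. *Some estimator recovers $S$ locally.*
2. *$\psi(b(S))\to0$.*
3. *The exhaustive scan recovers $S$ locally.*

*If the graphs have bounded degeneracy, these are also equivalent to local recovery by Algorithm 1. In the Gaussian model, condition 2 reads $\mu-\sqrt{2\log b(S)}\to\infty$.*

*Proof.* Theorem 3 shows that 1 implies 2. Lemma 1 and Theorem 1, applied to each $S'\in\mathcal L(S)$, show that 2 implies 3. Clearly 3 implies 1.

Under bounded degeneracy, (2) gives $\psi(d(S'))\le(2\Gamma+1)\psi(b(S))$, so Lemma 1 and Theorem 2 apply. The last statement is Lemma 2. □

### 4.2 Performance Loss due to Efficient Computation

The parameters $b$ and $d$ differ when the neighborhoods of the skeleton vertices overlap heavily. To exploit this, an algorithm must in effect find sets with a small union. We use the following average-case problem, indexed by an integer $t$. Set

$$U=t^{100},\qquad k=t^{99},\qquad m=t^{120},\qquad r=\lceil t^{45}\log^2t\rceil,\qquad\rho=t^{-65}.$$

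The input is a list of $m$ tuples in $[U]^r$. Under $\mathbb P_0$ the tuples are independent and uniform. Under $\mathbb P_1$ we first draw a uniform $k$-subset $K\subseteq[U]$. Each tuple is then, independently, *planted* with probability $\rho$. A planted tuple is uniform on $K^r$, and any other tuple is uniform on $[U]^r$.

**Hypothesis 1 (Planted Small Union).** *No randomized algorithm running in time $t^{O(1)}$ distinguishes $\mathbb P_0$ from $\mathbb P_1$ with both error probabilities at most $1/3$ for all large $t$.*

This is a variant of the unbalanced expansion assumption of Applebaum et al. [17] and of the hypergraph dense-versus-random conjecture [18]. Our tuples are much longer than theirs, and we do not claim that it follows from either. As evidence, we prove it in the low-degree framework [19], up to a polynomially large degree.

**Lemma 5.** *Let $g$ be a sum of functions, each depending on at most $t^3$ of the tuples. Then $|E_1g-E_0g|\le O(t^{-5})\sqrt{\operatorname{Var}_0g}$.*

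*Proof.* Put $\ell_K(e)=(U/k)^r\mathbf 1\{e\in K^r\}$. The likelihood ratio is $E_K\prod_i\big(1+\rho(\ell_K(e_i)-1)\big)$. Expanding the product gives components indexed by sets of tuples, which are orthogonal under $\mathbb P_0$. The function $g$ is orthogonal to every component involving more than $t^3$ tuples.

Let $K'$ be an independent copy of $K$. Put $\nu=k^2/U=t^{98}$ and $\Theta=|K\cap K'|/\nu$. A component involving $j$ tuples has squared norm $\rho^{2j}E(\Theta^r-1)^j$.

The hypergeometric moment generating function is at most the binomial one [20]. Hence, for $0\le q\le\sqrt\nu$,

$$E\Theta^q\le Ee^{q(\Theta-1)}\le\exp\{\nu(e^{q/\nu}-1)-q\}\le e^{q^2/\nu}\le e.$$

For large $t$ and $j\le t^3$ we have $rj\le\sqrt\nu$, so $E|\Theta^r-1|^j\le1+E\Theta^{rj}\le4$. The squared norms of the components with $1\le j\le t^3$ therefore sum to at most $4(e^{m\rho^2}-1)=O(t^{-10})$. The Cauchy–Schwarz inequality gives the claim. □

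Fix $0<\gamma\le1/150$. Let $\mathcal C_n$ be the class of pairs $(\mathbb G,S)$ in which $\mathbb G$ is a connected $n$-vertex graph and $S$ is a connected set with

$$|S|\ge\log n,\qquad b(S)\le2,\qquad d(S)\le n^\gamma.$$

**Theorem 4 (Hardness).** *In the Gaussian model the following hold.*

1. *If $\mu\to\infty$, the exhaustive scan has expected loss $o(|S|)$ uniformly on $\mathcal C_n$.*
2. *If $\mu-\sqrt{2\gamma\log n}\to\infty$, so does Algorithm 1.*
3. *Assume Hypothesis 1, fix $\xi\in(0,1)$, and let $\mu^2=(1-\xi)\,2\gamma\log n$. No randomized polynomial-time algorithm, given $\mathbb G$, $\mu$ and the data, has expected loss at most $|S|/20$ throughout $\mathcal C_n$ for all large $n$.*

*Proof.* Parts 1 and 2 follow from Theorems 1 and 2 with Lemmas 1 and 2. For part 3, suppose that such an algorithm exists. We choose a random set $A$ ourselves and build a graph from the tuples. Under $\mathbb P_1$, the set $A$ will belong to an anomaly in $\mathcal C_n$. Under $\mathbb P_0$, the graph will carry no information about $A$.

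*Construction.* Put $n=\lceil(t\log^2t)^{1/\gamma}\rceil$. For large $t$ we have $n\ge t^{150}$ and $\mu^2=(2-2\xi+o(1))\log t\le2\log t$. The graph has the following vertices:

- a root $o$, and $k$ *relays* adjacent to it;
- $m'=\lfloor t^{141}/2\rfloor$ *hubs*, each adjacent to one relay, with at most $t^{42}$ hubs per relay;
- $U+k$ *elements*;
- a vertex $z$ adjacent to $o$, to all elements, and to enough additional leaves to make $n$ vertices in total.

Choose a uniform $k$-subset $A$ of the elements, and identify the other elements with $[U]$. Draw independent data $X_v$, with law $\mathcal N(\mu,1)$ on the root, the relays and $A$, and with law $\mathcal N(0,1)$ elsewhere.

Next we assign tuples to hubs by rejection sampling, a device related to the rejection kernels of [21]. Put

$$\omega=t^{-21},\qquad q(x)=\min\{1,\ \omega e^{\mu x-\mu^2/2}\}.$$

Independently, each hub $v$ receives the next unused input tuple with probability $q(X_v)$, and a fresh uniform tuple otherwise. The expected number of input tuples used is at most $m'\omega\le m/2$. They run out with probability $o(1)$, so we may analyze the construction with an unlimited supply.

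Finally, replace each entry of each hub's tuple, independently with probability $k/(U+k)$, by a uniform member of $A$. Join each hub to the elements in its resulting tuple.

Run the algorithm, and let $\hat A$ be the set of elements in its output. Declare $\mathbb P_1$ if $|\hat A\triangle A|\le k/2$. The test takes time $t^{O(1)}$.

*Under $\mathbb P_1$: the anomaly.* Let $P$ be the set of hubs that received planted tuples. If $X\sim\mathcal N(\mu,1)$, the event $\omega e^{\mu X-\mu^2/2}>1$ requires $X-\mu>20\log t/\mu\ge\sqrt{200\log t}$. Therefore

$$\Pr\big(\omega e^{\mu X-\mu^2/2}>1\big)\le t^{-100}.\tag{11}$$

It follows that $\bar q=Eq(X_v)=(1-o(1))\omega$ for a hub $v$. So $|P|$ is binomial with mean $m'\rho\bar q=(\frac12-o(1))t^{55}$, and $t^{55}/3\le|P|\le t^{55}$ with probability $1-o(1)$.

Given such a set $P$, a fixed member of $A$ has no neighbor in $P$ with probability at most $e^{-r|P|/(U+k)}\le e^{-(\log^2t)/6}$. Hence, with probability $1-o(1)$, every member of $A$ has a neighbor in $P$. In that case

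$$S=\{o\}\cup\{\text{all relays}\}\cup P\cup A$$

is connected, and $2k\le|S|=(2+o(1))k$. It has the skeleton $I$ consisting of $o$, the set $P$, and the relays adjacent to $P$.

The set $N[I]$ contains only $o$, $z$, the relays, at most $t^{97}$ hubs, and elements of $A\cup K$. Thus $|N[I]|\le(3+o(1))k$, and $b(S)\le2$. Moreover,

$$\sum_{v\in I}|N[v]|\le(k+2)+t^{55}(t^{42}+2)+t^{55}(r+2)\le2t^{100}\log^2t,$$

so $d(S)\le t\log^2t\le n^\gamma$. Hence $(\mathbb G,S)\in\mathcal C_n$.

*Under $\mathbb P_1$: the data.* Condition on $K$, $A$, $P$ and $\mathbb G$, with the properties just established. The tuple of a hub $v$ depends on $X_v$ only through whether $v\in P$. So the data remain independent, and outside the hubs they have the laws prescribed for the anomaly $S$.

For $v\in P$, the density of $X_v$ relative to $\mathcal N(0,1)$ is $q/\bar q$. By (11), this law is within $t^{-100}$ of $\mathcal N(\mu,1)$ in total variation.

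For any other hub, the relative density is $(1-\rho q)/(1-\rho\bar q)$. Its $\chi^2$-divergence from $\mathcal N(0,1)$ is at most $4\rho^2Eq^2\le4\rho^2\omega$. The divergence of the product over these hubs is at most $e^{4m'\rho^2\omega}-1=O(t^{-10})$.

The conditional law of the data is therefore within $o(1)$ of the Gaussian model for $S$ in total variation. In that model, Markov's inequality shows that the loss exceeds $k/2$ with probability at most $1/5+o(1)$. So the test errs under $\mathbb P_1$ with probability at most $1/5+o(1)$.

*Under $\mathbb P_0$.* After the replacement step, all entries are independent and uniform on the $U+k$ elements, whatever $A$ and the data are. Thus the posterior probability of $A$ is proportional to $\prod_{v\in A}e^{\mu X_v}$. Exchanging two elements shows that the posterior probabilities of membership in $A$ are ordered like the values $X_v$. Among all sets of at most $2k$ elements, the set $B$ with the $2k$ largest values therefore has the greatest expected overlap with $A$.

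Let $x_0=\sqrt{(2-\xi)\log t}$. The number of elements outside $A$ with $X_v>x_0$ is binomial with mean $U\bar\Phi(x_0)=k\,t^{\xi/2-o(1)}$. So with probability $1-o(1)$, all values in $B$ exceed $x_0$. Since $x_0-\mu\to\infty$,

$$E|B\cap A|\le k\,\bar\Phi(x_0-\mu)+o(k)=o(k).$$

Declaring $\mathbb P_1$ requires $|\hat A|\le2k$ and $|\hat A\cap A|\ge k/2$. By Markov's inequality, this has probability $o(1)$.

Both error probabilities are below $1/3$ for all large $t$, which contradicts Hypothesis 1. □

## 5 Conclusion and Future Work

For regular alternatives, a connected anomaly with $|S|\ge\log n$ and $b(S)$ bounded away from 1 has a sharp local recovery threshold, set by the joint neighborhood of its best skeleton. A nonparametric scan over tree shaped pieces reaches this threshold in polynomial time on graphs of bounded degeneracy. On general graphs it pays for the neighborhoods separately, and under Hypothesis 1 no polynomial-time method can always avoid that cost.

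Three questions remain. Our error bounds identify the threshold, but we have not shown that their rate of decay above it is optimal. The exponent of Algorithm 1 is large, so a practical version needs a faster search for legs. Finally, it would be valuable to derive Hypothesis 1 from a more established assumption such as planted clique.
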